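# TIME-UNIFORM GENERALIZATION OF NOISY signSGD: FROM GAUSSIAN SMOOTHING TO EFFECTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign-based optimizers are cheap to store and communicate, and Gaussian noise added before the sign is a standard remedy for their discontinuity. How much noise generalization requires has been unknown even for strongly convex losses. Available upper bounds grow with the number of steps or assume a separable loss, and the available lower bound concerns one step. We determine the worst-case generalization error over all horizons. For $L$-Lipschitz, $\mu$-strongly convex, smooth losses with a sufficiently large fixed condition number, small steps, and noise scale $\sigma\le cL$, it is

$$\Theta\Big(\frac{L^2}{\mu}\min\Big\{1,\sqrt{d_\sigma/n}\Big\}\Big),\qquad d_\sigma=k\log\frac{ed}{k},\qquad k=\min\Big\{d,\frac{L^2}{\sigma^2}\Big\},$$

whenever $d_\sigma\gtrsim\log n$. Gaussian smoothing thus replaces the dimension $d$ by an effective dimension $d_\sigma$. Clean signSGD can have constant generalization error when $d\ge n$, whereas SGD has error $O(1/n)$. Up to a logarithm that we identify, the critical noise scale is $L/\sqrt n$. The upper bound controls the Gaussian width of the set reachable by perturbed gradient descent. The lower bound shows that signSGD on a strongly convex loss can run any adaptive procedure that asks majority queries and has order $d_\sigma$ bits of memory.

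## 1 INTRODUCTION

The cost of training large models has created interest in optimizers that use only gradient signs (Bernstein et al., 2018). Discarding magnitudes can prevent convergence (Karimireddy et al., 2019). Gaussian signSGD addresses this by perturbing each gradient before its sign is taken (Chen et al., 2019).

For SGD, the benchmark generalization theorem is time-uniform. On smooth strongly convex losses, the error is $O(L^2/(\mu n))$ however long training lasts (Hardt et al., 2016). Anonymous (2027) sought the corresponding theory for sign updates. Their general upper bound is exponential in the horizon $T$, and their time-uniform bound needs a separable loss and a lazy update. Their separation between clean and Gaussian signSGD applies at $T=1$ and $\sigma\gtrsim L$.

This leaves two questions. Can repeated sign updates cause severe overfitting on a benign loss? If so, how much noise prevents it? We answer both with matching bounds.

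The main observation is that the mean of a noisy sign is nearly linear on gradient coordinates much smaller than $\sigma$. A gradient of norm $L$ has at most $L^2/\sigma^2$ coordinates larger than $\sigma$. The algorithm can therefore depart from gradient descent only in approximately sparse directions. We show that this limits overfitting, and that the limit is attained.

Table 1: Generalization bounds. Our rates are in units of $L^2/\mu$, for a large fixed condition number $\kappa$ and $\eta\to0$, under the conditions of Corollary 1.

| Algorithm | Reference | Losses | Bound | Uniform in $T$ |
|---|---|---|---|---|
| SGD | Hardt et al. (2016) | Strongly convex | $O(1/n)$ | ✓ |
| Noisy sign, large noise | Banerjee et al. (2022) | Nonconvex | $O(\sqrt T/n)$ | ✗ |
| signSGD, $T=1$ | Anonymous (2027) | Strongly convex | $\Omega(\eta\sqrt d/n)$ | – |
| Gaussian signSGD | Anonymous (2027) | Nonseparable | Exponential in $T$ | ✗ |
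| Lazy Gaussian signSGD | Anonymous (2027) | Separable, strongly convex | $O_{d,\sigma}(1/n)$ | ✓ |
| signSGD | Theorems 1, 2 | Strongly convex | $\Theta(\min\{1,\sqrt{d/n}\})$ | ✓ |
| Gaussian, $\sigma\le cL$ | Theorems 1, 2 | Strongly convex | $\Theta(\min\{1,\sqrt{d_\sigma/n}\})$ | ✓ |
| Gaussian, $\sigma\ge\kappa^{1/4}L$ | Theorem 4 | Strongly convex | $\Theta(1/n)$ | ✓ |

We make three contributions.

1. We prove a time-uniform upper bound for strongly convex losses, without separability and at every noise scale. For convex losses, the same theorem is polynomial in $T$.
2. We prove a matching lower bound, including the logarithm, which is attained after polynomially many steps. It follows from a general simulation theorem for sign updates.
3. We locate the critical noise scale. For $d\ge n$ and $\log d=o(n)$, the worst-case error vanishes exactly when $\sigma\gg L\sqrt{\log(ed/n)/n}$.

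## 2 Related Work

**Generalization of sign-based methods.** The closest work is Anonymous (2027), discussed above. Huang et al. (2026) give a bound for signSGD that depends on the $T$-th power of the smallest nonzero gradient coordinate. Banerjee et al. (2022) treat logistic noise whose scale is at least of the order of the gradient discrepancy. Shin & Park (2026) study rounded updates. The variance calculation behind our step-size term is analogous to their treatment of stochastic rounding.

**Localized uniform convergence.** Amir et al. (2022) compare empirical gradient descent with one population trajectory. Park et al. (2022) use contraction to cover the points that SGD can reach. Hendrickx & Olshevsky (2024) obtain a time-uniform $\sqrt{d/n}$ bound for convex SGD from uniform convergence of gradients. We build on these ideas by comparing the algorithm with all perturbed population trajectories at once.

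**Lower-bound constructions.** Large families of separated vectors are standard in stochastic convex optimization (Feldman, 2016). So is steering gradient methods toward overfitting solutions (Amir et al., 2021; Schliserman et al., 2024). SGD cannot be steered in this way on our loss class, because it is stable there. Abbe & Sandon (2020) simulate algorithms by SGD on nonconvex networks. We use three further classical ideas: Condorcet cycles (McGarvey, 1953), two-phase clocks for simulating machines by flows (Branicky, 1995), and the majority attack from adaptive data analysis (Dwork et al., 2015; Blum & Hardt, 2015).

## 3 PRELIMINARIES

The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive universal constants that may change between occurrences. The training set is $S=(z_1,\dots,z_n)\sim D^n$. Scalar functions act on vectors coordinate-wise, and $\operatorname{sign}(0)=0$.

**Definition 1 (Problem class)** *The class $\mathcal C_d(L,\mu,\beta)$ consists of triples $(\mathcal W,f,D)$ with the following properties. The set $\mathcal W\subseteq\mathbb R^d$ is closed, convex and contains $0$. Each $f(\cdot,z)$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$, with $\|\nabla f(w,z)\|\le L$ on $\mathcal W$. The loss is jointly measurable, and $\mathbb E|f(0,Z)|<\infty$. We allow $\mu=0$, and write $\kappa=\beta/\mu$ when $\mu>0$.*

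**Definition 2 (SignSGD and Gaussian signSGD)** *Starting at $W_0=0$, let*

$$W_{t+1}=\Pi_{\mathcal W}\big(W_t-\eta\operatorname{sign}(\nabla f(W_t,z_{I_t})+\sigma G_t)\big),\tag{1}$$

*with independent $I_t\sim\mathrm{Unif}([n])$ and $G_t\sim\mathcal N(0,I_d)$. Clean signSGD is the case $\sigma=0$.*

For $\mu=0$ one may take $\mathcal W=\mathbb R^d$. For $\mu>0$, the Euclidean projection keeps the iterates where the gradient bound holds.

**Definition 3 (Generalization error)** *Let $R_D$ and $R_S$ be the population and empirical risks. Set $\mathrm{gen}_T=|\mathbb E[R_D(W_T)-R_S(W_T)]|$ and*

$$\mathcal E_\sigma(n,d)=\limsup_{\eta\to0}\ \sup_{T\ge1}\ \sup_{\mathcal C_d(L,\mu,\beta)}\mathrm{gen}_T.$$

**Definition 4 (Effective dimension)** *With $L/0=\infty$, let*

$$k_\sigma=\min\{d,\max\{1,L^2/\sigma^2\}\},\qquad d_\sigma=k_\sigma\log(ed/k_\sigma).$$

For a scalar standard normal $G$, write $\psi(x)=\mathbb E\operatorname{sign}(x+\sigma G)$. This function is odd, nondecreasing, and concave on $[0,\infty)$. The Gaussian width of a compact set is $\mathrm{gw}(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}\langle x,\Gamma\rangle$, where $\Gamma\sim\mathcal N(0,I_d)$. It is translation invariant and additive under Minkowski sums.

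**Lemma 1 (Vershynin, 2018, Theorems 7.2.11, 8.5.5 and 8.6.1; Pinelis, 1994, Theorem 3.5)**

1. *(Sudakov–Fernique.) If $F:\mathbb R^d\to\mathbb R^d$ is $\rho$-Lipschitz, then $\mathrm{gw}(F(\mathcal K))\le\rho\,\mathrm{gw}(\mathcal K)$.*
2. *(Talagrand.) If a continuous real process satisfies $\mathbb P(|Y_x-Y_{x'}|>u\|x-x'\|)\le2e^{-u^2/2}$ for all $u>0$, then $\mathbb E\sup_{x,x'\in\mathcal K}|Y_x-Y_{x'}|^2\le C\,\mathrm{gw}(\mathcal K)^2$.*
3. *Independent centered Euclidean vectors $V_1,\dots,V_n$ of norm at most $a$ satisfy $\mathbb P(\|\sum_iV_i\|>ua\sqrt n)\le2e^{-u^2/2}$.*

## 4 Time-Uniform Generalization Error of SignSGD and Gaussian SignSGD

### 4.1 Upper Bound through the Effective Dimension

Define the response scale, effective step, and effective horizon by

$$s=\sqrt{\pi/2}\,\max\{\sigma,L/\sqrt d\},\qquad\gamma=\eta/s,\qquad\tau=\min\{\gamma T,1/\mu\}.$$

**Theorem 1 (Upper bound)** *Let $\mu\ge0$, $\sigma\ge0$ and $\eta\sqrt d\le L/(2\beta)$. Every problem in $\mathcal C_d(L,\mu,\beta)$ satisfies*

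$$\mathrm{gen}_T\le CL^2\tau(1+\beta\tau)\sqrt{\frac{d_\sigma}{n}}+CL\sqrt{\tau L\eta\sqrt d}.$$

*In particular, if $\mu>0$, then for every $T$,*

$$\mathrm{gen}_T\le\frac{CL^2}{\mu}\left(\kappa\sqrt{\frac{d_\sigma}{n}}+\sqrt{\frac{\eta\sqrt d}{L/\mu}}\right).$$

*The same bounds hold for uniformly sampled mini-batches of any size.*

The last term compares the length $\eta\sqrt d$ of one update with the natural radius $L/\mu$. It does not depend on $\sigma$ or $T$.

The proof treats the nonlinear part of the sign as an arbitrary data-dependent perturbation from a set of width $O(L\sqrt{d_\sigma})$. Each step adds $\gamma$ times this width to the reachable set, while the gradient map multiplies the existing width by at most $1-\gamma\mu$. The width therefore stays bounded, even if runs on neighboring datasets separate. Appendix A gives the details.

### 4.2 A Matching Lower Bound

For suitable universal constants, consider the conditions

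$$n\ge C,\quad\kappa\ge C,\quad0\le\sigma\le cL,\quad d_\sigma\ge C\log n,\tag{2}$$

and the schedules

$$0<\eta\le(nd)^{-C}L/\mu,\qquad T=\lceil n^6L/(\mu\eta)\rceil.\tag{3}$$

**Theorem 2 (Lower bound)** *Under (2), there is a problem in $\mathcal C_d(L,\mu,\beta)$, with $\mathcal W$ a ball, such that every schedule (3) gives*

$$\mathrm{gen}_T\ge c\,\frac{L^2}{\mu}\min\Big\{1,\sqrt{d_\sigma/n}\Big\}.$$

The problem does not depend on $\eta$, so smaller steps do not remove the effect.

We deduce Theorem 2 from a stronger statement. A *majority machine* has finitely many states, including a start state and some terminal states. Each nonterminal state $v$ has a query $q_v(\zeta)\in\{\pm1\}$ and two successors $v^\pm$. Given data $(\zeta_i)_{i\in J}$, it moves to $v^+$ if $\sum_{i\in J}q_v(\zeta_i)>0$, and to $v^-$ otherwise.

**Theorem 3 (Simulation)** *Assume (2). Fix a distribution of $\zeta$ and a majority machine with at most $e^{cd_\sigma}$ states that always stops within $n$ moves. Fix a payoff $h(v,\zeta)\in[-1,1]$ for its terminal states. Let $z=(a,\zeta)$, with an independent uniform type $a\in\{0,1,2\}$.*

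*There is a problem in $\mathcal C_d(L,\mu,\beta)$ for these examples, with $\mathcal W$ a ball, that has the following property. Under (3), with probability at least $1-1/n$, the projection is never active and*

$$f(W_T,(a,\zeta))=F_a(W_T)-c_*\frac{L^2}{\mu}h(v_S,\zeta)\qquad\text{for all }(a,\zeta).$$

*Here $c_*>0$ is universal, the $F_a$ are fixed functions, and $|f|,|F_a|\le CL^2/\mu$ on $\mathcal W$. The state $v_S$ is the machine's output on the voting examples. Depending only on $\sigma/L$ and $n$, the voters are either all examples or those with $a\ne0$.*

In a convex loss, one block of parameters can drive another with little feedback if it has much larger curvature. A single loss cannot order three blocks cyclically in this way. Sign updates, however, follow a majority vote among examples, and majority preferences can be cyclic. Three types of examples produce a feedback loop that supports a clock and a memory. The memory uses $\Theta(k_\sigma)$-sparse unit vectors, whose entries exceed the noise and whose supports store $\Theta(d_\sigma)$ bits. Appendices B and C contain the proofs.

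### 4.3 The Critical Noise Scale

For large noise, a standard contraction argument recovers the rate of SGD.

**Theorem 4 (Large noise)** *If $\mu>0$ and $\sigma\ge\kappa^{1/4}L$, then*

$$\frac{L^2}{7\mu n}\le\mathcal E_\sigma(n,d)\le\frac{8L^2}{\mu n}.$$

**Corollary 1 (Rates and threshold).** *Fix $L,\mu,\beta$ with $\kappa\ge C$. Up to constants depending only on $\kappa$,*

$$\mathcal E_\sigma(n,d)\asymp\frac{L^2}{\mu}\cdot\begin{cases}\min\{1,\sqrt{d_\sigma/n}\}&\text{under (2)},\\ 1/n&\text{if }\sigma\ge\kappa^{1/4}L.\end{cases}$$

*If $n\to\infty$ with $d\ge n$ and $\log d=o(n)$, then*

$$\mathcal E_\sigma(n,d)\to0\quad\Longleftrightarrow\quad\frac{\sigma}{L\sqrt{\log(ed/n)/n}}\to\infty.$$

**Discussion of Corollary 1.** Noise below $L/\sqrt d$ leaves the worst-case rate of clean signSGD unchanged. Above the critical scale, clean and Gaussian signSGD are separated by constant versus vanishing error. For $d$ polynomial in $n$, this needs about $\sqrt n$ times less noise than the one-step separation of Anonymous (2027), up to a logarithm.

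We do not determine the rate for $cL<\sigma<\kappa^{1/4}L$, the small-noise rate for $d_\sigma<C\log n$, or the optimal dependence on $\kappa$. The lower bound uses batch size one, and its polynomial horizon is not optimized. All results concern the generalization gap rather than excess risk. Indeed, the overfitting iterates cannot be very accurate empirical minimizers, since these generalize under strong convexity.

## 5 Conclusion

On smooth strongly convex losses, the long-run generalization of Gaussian signSGD at small noise is governed by $d_\sigma$. This quantity bounds the squared Gaussian width of the reachable set. It is also the number of bits that sign updates can devote to adaptive overfitting. Sharp rates for large batches and for merely convex losses remain open.

## A PROOF OF THEOREM 1

Since $\gamma\le1/(2\beta)$, the maps $I-\gamma\nabla R_S$ and $I-\gamma\nabla R_D$ are $\rho$-Lipschitz with $\rho=1-\gamma\mu$. Put $\tau_t=\gamma\sum_{i<t}\rho^i$, so that $\tau_t\le\tau$ for $t\le T$. Define

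$$B=\{b:\|b\|\le3L,\ \|b\|_1\le3L\sqrt{k_\sigma}\}.$$

**Decomposition.** Let $g_t$ be the sampled or mini-batch gradient. Let $\mathcal F_t$ be generated by $S$ and the randomness before step $t$. By Lemma 2 below and convexity of $B$,

$$b_t:=\mathbb E[s\psi(g_t)-g_t\mid\mathcal F_t]\in B.$$

We can therefore write

$$\eta\operatorname{sign}(g_t+\sigma G_t)=\gamma\nabla R_S(W_t)+\gamma b_t+\eta\operatorname{sign}(G_t)+N_t,\tag{4}$$

where $N_t$ is the conditionally centered version of $\eta[\operatorname{sign}(g_t+\sigma G_t)-\operatorname{sign}(G_t)]$. Lemma 2 gives

$$\mathbb E[\|N_t\|^2\mid\mathcal F_t]\le\gamma V,\qquad V:=6L\eta\sqrt d.$$

**Reachable sets.** Let $\mathcal K_0=\{0\}$ and

$$\mathcal K_{t+1}=\Pi_{\mathcal W}\big((I-\gamma\nabla R_D)(\mathcal K_t)-\gamma B-\eta\operatorname{sign}(G_t)\big).$$

These compact sets depend on the Gaussian noises but not on $S$. Lemma 1(1) gives $\mathrm{gw}(\mathcal K_{t+1})\le\rho\,\mathrm{gw}(\mathcal K_t)+\gamma\,\mathrm{gw}(B)$. Hence

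$$\mathrm{gw}(\mathcal K_t)\le CL\tau\sqrt{d_\sigma}.\tag{5}$$

Let $X_t\in\mathcal K_t$ be the path obtained by choosing $b_t\in B$ at each step. Let $X_t^\circ\in\mathcal K_t$ be the path obtained by always choosing $0$. The latter is independent of $S$.

**Uniform convergence.** Condition on all Gaussian noises, and put $E=R_D-R_S$. By Lemma 1(3), the processes $\sqrt nE(x)/(2L)$ and $\sqrt n\|\nabla E(x)\|/(2\beta)$ satisfy the hypothesis of Lemma 1(2) on $\mathcal K_t$. Also, $\mathbb EE(X_t^\circ)=0$ and $\mathbb E\|\nabla E(X_t^\circ)\|^2\le L^2/n$. Thus (5) yields

$$|\mathbb EE(X_T)|\le CL^2\tau\sqrt{\frac{d_\sigma}n},\qquad\Big(\mathbb E\sup_{\mathcal K_t}\|\nabla E\|^2\Big)^{1/2}\le\epsilon:=CL(1+\beta\tau)\sqrt{\frac{d_\sigma}n}.\tag{6}$$

**Comparison.** The terms $\gamma b_t$ and $\eta\operatorname{sign}(G_t)$ cancel between the updates of $W_t$ and $X_t$. Projection is nonexpansive and $N_t$ is centered, so

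$$\mathbb E[\|W_{t+1}-X_{t+1}\|^2\mid\mathcal F_t]\le\big(\rho\|W_t-X_t\|+\gamma\|\nabla E(X_t)\|\big)^2+\gamma V.$$

For $a_t=(\mathbb E\|W_t-X_t\|^2)^{1/2}$, this gives $a_{t+1}^2\le(\rho a_t+\gamma\epsilon)^2+\gamma V$. Since $\tau_{t+1}=\rho\tau_t+\gamma$, induction gives $a_t\le\tau_t\epsilon+\sqrt{\tau_tV}$. Finally, $\mathrm{gen}_T\le|\mathbb EE(X_T)|+2La_T$, and (6) completes the proof. ∎

**Lemma 2** *If $\|g\|\le L$, then $s\psi(g)-g\in B$ and*

$$\mathbb E\|\operatorname{sign}(g+\sigma G_t)-\operatorname{sign}(G_t)\|^2\le6L\sqrt d/s.$$

*Moreover, $\mathrm{gw}(B)\le CL\sqrt{d_\sigma}$.*

### A.1 Proof of Lemma 2

If $\sigma\ge L/\sqrt d$, then $s\psi(x)=\int_0^xe^{-u^2/(2\sigma^2)}du$. Hence $|s\psi(x)-x|\le\min\{|x|,x^2/\sigma\}$. The vector $s\psi(g)-g$ thus has norm at most $L$ and $\ell_1$ norm at most $L^2/\sigma\le L\sqrt{k_\sigma}$. The two signs differ in coordinate $j$ with probability $|\psi(g_j)|/2\le|g_j|/(2s)$. Their expected squared distance is at most $2\|g\|_1/s\le2L\sqrt d/s$.

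If $\sigma<L/\sqrt d$, then $k_\sigma=d$ and $\|s\psi(g)\|\le2L$. The squared distance is at most $4d\le6L\sqrt d/s$.

The width estimate is standard (Plan & Vershynin, 2013). For $u\ge0$,

$$\langle b,\Gamma\rangle\le u\|b\|_1+\|b\|\,\|(|\Gamma|-u)_+\|,\qquad\mathbb E(|\Gamma_j|-u)_+^2\le e^{-u^2/2}.$$

Take $u^2=2\log(d/k_\sigma)$. ∎

## B SIMULATION BY SIGN UPDATES

### B.1 Construction and constants

**Normalization.** We construct a point $x^\circ$ and a loss $f_0$ that is $\mu_0$-strongly convex and $\beta_0$-smooth on $\mathbb R^d$. On the ball of radius $30$ about $x^\circ$, both $|f_0|$ and $\|\nabla f_0\|$ will be at most $L_0$. These constants are universal, and $L_0\ge\mu_0$. With $R=L\mu_0/(L_0\mu)$, the required problem is

$$f(w,z)=(LR/L_0)f_0(x^\circ+w/R,z),\qquad\mathcal W=\{\|w\|\le30R\}.$$

It belongs to the class when $\kappa\ge\beta_0/\mu_0$. Running (1) on it amounts to running (1) on $f_0$ from $x^\circ$, with noise $\sigma L_0/L$ and step $\eta/R$.

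In this appendix, $f,\sigma,\eta,\psi$ refer to the normalized problem, while $k_\sigma,d_\sigma$ keep their values. Then $n^6\le\eta T\le n^7$, and $\eta$ is at most a fixed inverse power of $nd$ that we may choose. We take $n$ sufficiently large throughout.

Put $\varepsilon=10^{-4}$. Lemma 3 fixes a large universal $K$, which determines $\mu_0,\beta_0,L_0$. Set $k=\lfloor c_0k_\sigma\rfloor$ and $d'=\lfloor(d-8)/6\rfloor$. Choosing $c_0$ small, and then choosing the constants in (2), ensures

$$K^2\sigma\le\frac{\varepsilon}{10\sqrt k},\qquad d'\ge16k,\qquad k\ge10^4.\tag{7}$$

If $\sigma\le1/n$, all examples are voters. Otherwise the voters have types $1$ and $2$, and we define $b\in(0,\sigma)$ by $\psi(b)=1/n$.

**Padding.** Replace each nonterminal state by a chain of $n^4$ *idle* states followed by $n^4$ *active* states. The last is a *branching* state. Its two successors are additional active states, which lead to the starts of the original successors' chains. All these active states carry the original query. Terminal states are idle and succeed themselves. From now on $v$ denotes a padded state, and $v^+=v^-$ unless $v$ is branching.

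**Codewords.** A random $k$-subset of $[d']$ meets a fixed one in more than $k/2$ elements with probability at most $2^k(k/d')^{k/2}\le(k/d')^{k/4}$. Greedy selection gives at least $(d'/k)^{k/4}\ge e^{c_0d_\sigma/8}$ subsets with pairwise intersections at most $k/2$. By (2), these suffice for all padded states. Let $u_v$ be the indicator of the subset assigned to $v$, divided by $\sqrt k$. Distinct codewords are at distance at least $1$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/9,\infty)$. For a table $F$ indexed by states, define

$$[F](m)=\sum_v\chi(\|m-u_v\|^2)F(v).$$

Thus $[F](m)=F(v)$ when $\|m-u_v\|\le1/4$. The summands have disjoint supports. Consequently, $[F]$ and its first two derivatives are bounded in operator norm by $C\max_v\|F(v)\|$.

**Coordinates.** The parameter $x$ consists of:

- six registers $m_p^i\in\mathbb R^{d'}$, with $i\in\{0,1,2\}$ and $p\in\{0,1\}$;
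- six clock coordinates $\theta_1,\dots,\theta_6$, with indices extended by $\theta_{j+6}=-\theta_j$;
- an amplifier $y\in\mathbb R^2$;
- at most five unused coordinates $x_{\rm rest}$.

Layer $x^i$ consists of $m_0^i$, $m_1^i$ and the clock coordinates with $j\equiv i\pmod3$. At $x^\circ$, every register equals the start codeword, $\theta_1=\dots=\theta_6=-1$, and all other coordinates are zero.

**Targets.** Let $\varsigma$ be smooth, odd, nondecreasing, and equal to $1$ on $[0.05,\infty)$. Let $\lambda$ be smooth and nondecreasing, with value $0$ up to $0.3$ and value $1$ from $0.4$ on. Put $\theta=-\theta_2$ and $\lambda_p=\lambda((-1)^p\theta)$.

The target of $\theta_j$ is $\varsigma(\theta_{j-1})$. For $i=1,2$, the target of $m_p^i$ is $[u](m_p^{i-1})$. With $u^\pm(v)=u_{v^\pm}$, the target of $m_p^0$ is

$$(1-\lambda_p)[u](m_p^2)+\lambda_p\Big\{\lambda(y_1)[u^+](m_{1-p}^2)+(1-\lambda(y_1))[u^-](m_{1-p}^2)\Big\}.\tag{8}$$

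Let $\Phi^i$ collect the targets of layer $i$. Then $\Phi^1$ depends only on $x^0$, $\Phi^2$ only on $x^1$, and $\Phi^0$ only on $(x^2,y)$.

Set $\varphi_z(v)=0$ for idle $v$. For active $v$, set $\varphi_z(v)=(200q_v(\zeta),0)$ if $z$ votes, and $\varphi_z(v)=(-b,0)$ otherwise. Define

$$\Phi^y=\frac{1+\varsigma(\theta)}2[\varphi_z](m_1^2)+\frac{1-\varsigma(\theta)}2[\varphi_z](m_0^2).$$

**Loss.** On each block, take a smooth map $P$ that is the identity on the ball of radius $20$. We require universal bounds on $P$ and $DP$, together with $\|D^2P\|\le10^{-4}$. The map $P(x)=x\chi(\|x\|^2/R_1^2)$ works for a large universal $R_1$. Set

$$\ell_i=\tfrac12\|x^i\|^2-\mathbf 1_{\{a\ne i\}}\langle P(x^i),\Phi^i\rangle,\qquad\ell_y=\tfrac12y^\top H_zy-\langle P(y),\Phi^y\rangle,$$

where

$$H_z=\begin{pmatrix}200&-5\\-5&1\end{pmatrix}\text{ for voters},\qquad H_z=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}\text{ otherwise}.$$

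The weights $(\omega_0,\omega_1,\omega_2)$ for types $0,1,2$ are, respectively,

$$(K^3,K^2,K),\qquad(K^{-1},K^2,K),\qquad(K^{-1},K^{-2},K).$$

Extend $h$ by zero to nonterminal states, and define

$$f(x,z)=\sum_{i=0}^2\omega_i\ell_i+\ell_y+\tfrac12\|x_{\rm rest}\|^2-K^{-3}[h(\cdot,\zeta)](m_0^0).\tag{9}$$

The block $y$ has weight $1$. For each type, every local loss involves only its own block and blocks of at least $K$ times its weight.

### B.2 Proof of Theorem 3

**Reduction to a path.** Call $S$ *balanced* if every type has frequency in $[0.32,0.35]$. By Hoeffding's inequality, this fails with probability at most $1/(2n)$. Put $\delta=1/(n^4d)$. Call a Lipschitz path from $x^\circ$ *admissible* if, almost everywhere,

$$\dot x_j=-\frac1n\sum_{i=1}^n\psi\big(\partial_jf(x,z_i)+e_{ij}(t)\big),\qquad|e_{ij}(t)|\le\delta/K^2.\tag{10}$$

Consider the unprojected iterates. Let $X_t$ be $x^\circ$ plus the sum of the conditional means of their first $t$ increments. Then $W_t-X_t$ is a martingale with terminal second moment at most $\eta^2dT$. For $\delta'=\delta/(K^2\beta_0)$, Doob's inequality gives

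$$\mathbb P\Big(\max_{t\le T}\|W_t-X_t\|>\delta'/2\Big)\le4\eta dn^7/\delta'^2\le1/(2n).$$

Interpolate linearly by $x(\eta t)=X_t$. Outside this event, the path is within $\delta'$ of the current iterate, because $\eta\sqrt d\le\delta'/2$. Smoothness makes it admissible.

Fix a balanced sample and an admissible path. Until $\|x\|$ reaches $20$, Lemmas 4–6 apply, and the unused coordinates stay within $\delta$ of zero. These bounds give

$$\|x\|^2\le96+7+148+1<16^2.$$

Hence the lemmas apply at all times. Since $\|x^\circ\|<4$, the iterates remain in the ball of radius $30$ about $x^\circ$, and no projection occurs.

**One move per tick.** Say that *bank $p$ holds $v$* if $m_p^0,m_p^1,m_p^2$ are all within $1/5$ of $u_v$. By Lemma 4 and continuity, a bank continues to hold $v$ as long as either $\lambda_p=0$ or the braces in (8) equal $u_v$.

Let $v_0,v_1,\dots$ be the run of the padded machine, with $v_{-1}=v_0$. Lemma 5 divides time into ticks. For $p=r\bmod2$, we claim that at the start of tick $r$, bank $1-p$ holds $v_r$ and bank $p$ holds $v_{r-1}$. This is true for $r=0$.

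Throughout tick $r$ we have $\lambda_{1-p}=0$, so bank $1-p$ keeps $v_r$. Suppose first that $v_r$ is not branching. Then the braces in (8) equal $u_{v_{r+1}}$, and the error $e_y$ of Lemma 3 vanishes.

Bank $p$ keeps $v_{r-1}$ during the first phase of the tick. During the last $0.9$ time units of the second phase, $\lambda_p=1$. Applying Lemma 4 to its three registers in turn shows that it holds $v_{r+1}$ by the end of that phase. It keeps this state for the rest of the tick.

During the second phase, bank $p$ has coefficient zero in $\Phi^y$. Therefore, throughout the tick,

$$\Phi^y\in\operatorname{conv}\{\varphi_z(v_{r-1}),\varphi_z(v_r),\varphi_z(v_{r+1})\},\tag{11}$$

with coefficients independent of $z$.

Now suppose that $v_r$ is branching, and apply (11) to the preceding ticks of its chain. From the second tick of the chain, $\Phi^y$ is zero for at least $n^4-2$ ticks. It is then a multiple in $[0,1]$ of $\varphi_z(v_r)$ for two ticks. It then equals $\varphi_z(v_r)$ for $n^4-2$ ticks. By Lemma 6, tick $r$ starts with $y_1\ge1/2$ if the vote is positive, and with $y_1\le1/10$ otherwise.

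Until $y_1$ enters $[0.3,0.4]$, we have $e_y=0$, and the braces in (8) equal the correct successor codeword. The nonbranching argument therefore applies up to that time. All three states in (11) are active with the same query, so Lemma 6 continues to apply and rules out such an entry. This completes the induction.

**Readout.** By time $27(n(2n^4+1)+2)\le n^6$, both banks hold $v_S$, and they keep it thereafter. Every register of $W_T$ is therefore within $1/4$ of $u_{v_S}$. At this point $\Phi^y=0$, and the last term of (9) equals $-K^{-3}h(v_S,\zeta)$. Let $F_a$ be (9) with $\Phi^y$ and $h$ set to zero. It depends on the example only through $a$. Undoing the normalization proves the theorem. ∎

**Lemma 3 (Regularity)** *For a large universal $K$, the loss (9) has the regularity stated in Section B.1. When $\|x\|<20$,*

$$\omega_i^{-1}\nabla_{x^i}f=x^i-\mathbf 1_{\{a\ne i\}}\Phi^i+e^i,\qquad\nabla_yf=H_zy-\Phi^y+(e_y,0),$$

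*where $\|e^i\|,|e_y|\le\varepsilon/10$. On a register $m$, the error is zero unless some $u_v$ is within $1/3$ of $m$. In that case it is $m-u_v$ times a scalar of size at most $\varepsilon/10$. Finally, $e_y=0$ unless $y_1\in(0.3,0.4)$ and, for some $p$ with $\lambda_p>0$, the register $m_{1-p}^2$ is within $1/3$ of a branching codeword.*

The next three lemmas concern an admissible path on a balanced sample, before $\|x\|$ reaches $20$.

**Lemma 4 (Registers)** *Every register satisfies $\|m\|\le4$. On an interval where its target is $u_v$, the inequality $\|m-u_v\|\le1/5$ holds after at most $0.3$ time units, and persists once it holds.*

**Lemma 5 (Clock)** *We have $|\theta_j|\le1.05$. Time divides into ticks $r=0,1,\dots$ of lengths in $[0.9,27]$, with $(-1)^r\theta\ge-0.05$ throughout tick $r$. Each tick begins with two consecutive phases. In the first, possibly empty, $(-1)^r\theta\le0.3$. In the second, $(-1)^r\theta\ge0.3$, and it is at least $0.4$ for the last $0.9$ time units.*

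**Lemma 6 (Amplifier)** *We have $|y_1|\le2$ and $|y_2|\le12$. Fix an active $v$, and put $\Delta=\sum_{\rm voters}q_v(\zeta_i)$. Consider an interval on which $e_y=0$ and $\Phi^y=\alpha(t)\varphi_z(v)$ for all $z$, with $\alpha(t)\in[0,1]$. Suppose that $\alpha=0$ for its first $96\log n$ time units, and that $\alpha=1$ from a time $t_*$ on. Then, from $t_*+25n^3$ on, $y_1\ge1/2$ if $\Delta>0$, and $y_1\le1/10$ otherwise.*

#### B.2.1 Proof of Lemma 3

All local losses and the payoff table have Hessian norm at most a universal $\Lambda$, independent of $K$. Each local Hessian is at least $I/4$ on its own block. Indeed, $H_z\succeq I/3$, all targets have norm at most $200$, and $\|D^2P\|\le10^{-4}$.

Split a direction $\xi$ into its components on the own block and on heavier blocks. Then

$$\nabla^2\ell[\xi,\xi]\ge\tfrac18\|\xi_{\rm own}\|^2-(\Lambda+8\Lambda^2)\|\xi_{\rm heavier}\|^2.$$

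In the weighted sum, a block of weight $\omega$ receives coefficient at least $\omega(1/8-3(\Lambda+8\Lambda^2)/K)$. The payoff subtracts at most $\Lambda K^{-3}$. Thus $\nabla^2f\succeq K^{-2}I/10$ for large $K$. The upper Hessian bound and the bounds on the ball follow directly from (9).

The errors $e^i,e_y$ are derivatives of bounded-gradient coupling terms whose weights are smaller by a factor of at least $K$. They are therefore $O(1/K)$. A register enters these terms only through $\chi(\|m-u_v\|^2)$, which gives the stated form. The only such term involving $y$ is (8), whose derivative in $y_1$ vanishes outside the stated situation. ∎

#### B.2.2 Proof of Lemma 4

All speeds in (10) are at most $1$. Divide each gradient by its block weight. The path error is then at most $\delta$, and the noise scale is at most $K^2\sigma$.

Suppose that two types have normalized derivative at least $\varepsilon/(2\sqrt k)$ in a coordinate. By (7), each of their terms in (10) is at least $0.99$. The coordinate then decreases at speed at least $0.65\cdot0.99-0.35>1/4$. We call this, together with its reflection, the *majority rule*.

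Let $\Phi$ be the target of a register $m$, and put $r_j=|m_j-\Phi_j|$. The target is a nonnegative combination of at most three codewords, with total weight at most $1$. Lemma 3 bounds the coupling error in coordinate $j$ by $(\varepsilon/10)(r_j+1/\sqrt k)$. If $r_j\ge\varepsilon/\sqrt k$, this is at most $r_j/2$, so $m_j$ moves toward $\Phi_j$ at speed at least $1/4$. Hence $m_j\in[-\varepsilon/\sqrt k,(1+\varepsilon)/\sqrt k]$ and $r_j\le2/\sqrt k$ at all times.

Call $j$ *exceptional* if it lies in the support of $\Phi$ or of the codeword within $1/3$ of $m$. There are at most $4k$ such coordinates. For a nonexceptional $j$ with $r_j\ge4\delta$, every normalized derivative, including errors, has the sign of $m_j$ and size at least $r_j/4$. By (7) and concavity of the sign response, $m_j$ moves toward zero at speed at least $\sqrt k\,r_j/4$.

In both cases just treated, $(m_j-\Phi_j)\dot m_j+\sqrt k\,r_j^2/8\le0$. For any coordinate, this expression is at most $2r_j$. The untreated coordinates therefore contribute at most $8\varepsilon\sqrt k+8d\delta\le9\varepsilon\sqrt k$. Thus

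$$\langle m-\Phi,\dot m\rangle\le-\frac{\sqrt k}8\big(\|m-\Phi\|^2-0.01\big).\tag{12}$$

Since $\|\Phi\|\le1$ and $\langle\Phi,\dot m\rangle\le\|\Phi\|_1\le\sqrt k$, we get $\langle m,\dot m\rangle<0$ whenever $\|m\|\ge4$.

If $\Phi=u_v$ is constant, (12) shows that $\|m-u_v\|^2-0.01$ decays at rate at least $\sqrt k/4\ge25$. The remaining claims follow because $25e^{-7.5}<0.03$. ∎

#### B.2.3 Proof of Lemma 5

By the majority rule, a clock coordinate moves toward its target at speed in $[1/4,1]$ whenever their distance is at least $0.05$. This gives $|\theta_j|\le1.05$.

Set $t_j=0$ for $j\le0$. For $j\ge0$, let $t_{j+1}$ be the first time after $t_j$ at which $\theta_{j+1}=-0.05$. We prove by induction that $\theta_{j-4},\dots,\theta_j$ have target $1$ on $[t_j,t_{j+1}]$, and that $0.9\le t_{j+1}-t_j\le4.4$.

The initial values $\theta_{-5}=\dots=\theta_0=1$ and the earlier cases imply

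$$\theta_i(t_j)\ge\min\{0.95,\,-0.05+0.9(j-i)/4\},\qquad j-5\le i\le j.$$

In particular, $\theta_{j+1}(t_j)=-\theta_{j-5}(t_j)\le-0.95$, which gives the lower time bound.

Until $t_{j+1}$ we have $\theta_{j-5}\ge0.05$. So $\theta_{j-4}$ has target $1$ and stays at least $0.05$. Repeating this argument shows that $\theta_{j-3},\dots,\theta_j$ also have target $1$. Within time $0.4$ we have $\theta_j\ge0.05$. Then $\theta_{j+1}$ has target $1$ and reaches $-0.05$ within four more time units.

For $j=6r-4$ we have $(-1)^r\theta=\theta_j$. Define tick $r$ as $[t_j,t_{j+6}]$. The first phase ends when $\theta_j$ is first at least $0.3$, and the second ends at $t_{j+5}$. Up to $t_{j+5}$, the coordinate $\theta_j$ rises whenever it is below $0.95$. It exceeds $0.4$ on $[t_{j+4},t_{j+5}]$. On the rest of the tick, $\theta_j=-\theta_{j+6}\ge0.05$. ∎

#### B.2.4 Proof of Lemma 6

Let $p_0$ be the fraction of nonvoters. The fraction of voters exceeds it by at least $0.3$. Put $\delta_1=n^{-4}\ge\delta$. We use $\psi(u)\ge u/2$ on $[0,1]$. All gradient bounds below include the errors.

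**Boundedness and reset.** Let $N=\max\{|y_1|,|y_2|/6\}$. We treat a positive maximizing coordinate, since the negative case is symmetric.

If $y_2=6N$, every derivative in $y_2$ is at least $N-\delta$. If $y_1=N$, the derivative in $y_1$ is at least $170N-201$ for voters and at least $-4N-1$ for nonvoters. Hence $N$ decreases when $N\ge2$, which proves boundedness.

When $\alpha=0$ and $N\ge2\delta_1$, the last two bounds improve to $5N$ and $-5N$. In both cases $\dot N\le-\psi(N/2)/6\le-N/24$. After time $96\log n$ we therefore have $N\le2\delta_1$.

**The case $\sigma\le1/n$.** All examples vote. Suppose that $\Delta\le0$, and put $N_+=\max\{y_1,y_2/6\}$. When $N_+=y_1\ge2\delta_1$, monotonicity gives $\dot y_1\le\Delta\psi(200\alpha)/n\le0$. When $N_+=y_2/6\ge2\delta_1$, we have $\dot y_2\le0$. Thus $y_1\le2\delta_1$ at all times after the reset.

Suppose that $\Delta\ge1$, $\alpha=1$ and $y_1\le1/2$. Each positive voter has derivative at most $-39$ in $y_1$, and $\psi(39)\ge1-1/(2n)$. Hence $\dot y_1\ge1/(2n)$. So $y_1\ge1/2$ from time $t_*+5n$ on.

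**The case $\sigma>1/n$.** Now $\psi$ is $n$-Lipschitz, and $0.6\psi'(0)\le\psi'\le\psi'(0)$ on $[-\sigma,\sigma]$. Without path errors, the velocity of $y_1$ is

$$U_\alpha(y)=\frac1n\sum_{\rm voters}\psi(200\alpha q_v(\zeta_i)-200y_1+5y_2)+p_0\psi(y_2-2y_1-\alpha b).$$

We have $\psi(200\alpha)\ge0.99\alpha$ and $\alpha/n\le\psi(\alpha b)\le2\alpha/n$. Therefore $U_\alpha(0)\ge\alpha/(4n)$ if $\Delta\ge1$, and $U_\alpha(0)\le-\alpha/(4n)$ if $\Delta\le0$. In the second case, reflect $(y,q_v,b)$. It then suffices to prove $y_1\ge1/2$ using only $U_\alpha(0)\ge\alpha/(4n)$ and $|b|\le\sigma$.

First we show that $N_-=\max\{-y_1,-y_2/6\}$ stays at most $2\delta_1$ after the reset. Suppose that $N_-\in[2\delta_1,3\delta_1]$. If $y_2=-6N_-$, every example pushes $y_2$ upward. If $y_1=-N_-$, then

$$\dot y_1\ge\frac1n\sum_{\rm voters}\psi(200\alpha q_v(\zeta_i)+169N_-)+p_0\psi(-\alpha b-5N_-).$$

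For $\alpha\ge n^{-3/2}$, this is at least $\alpha/(4n)-15n\delta_1>0$. For smaller $\alpha$, all arguments lie in $[-\sigma,\sigma]$, so it is at least

$$U_\alpha(0)+\psi'(0)N_-(0.65\cdot0.6\cdot169-5)>0.$$

This proves the bound on $N_-$.

Now let $t\ge t_*$, and put $\xi=\min\{y_1,(y_2+n^{-3})/3\}$. Initially $\xi\ge-2\delta_1$. We claim that $\dot\xi\ge n^{-3}/40$ whenever $-3\delta_1\le\xi\le1/2$.

Suppose that $y_1=\xi$, so that $y_2\ge3\xi-n^{-3}$. For $0\le u\le1/2$,

$$\frac{d}{du}U_1(u,3u)\ge0.32\,\psi'(1)-185\,\psi'(100)>0.$$

Since $U_1$ increases in $y_2$ and $\psi$ is $n$-Lipschitz,

$$\dot y_1\ge U_1(0)-n(5n^{-3}+556\delta_1)\ge1/(8n).$$

Suppose instead that $y_2=3\xi-n^{-3}$ and $y_1\ge\xi$. Put $\nu=n^{-3}-\delta_1$. Voters contribute at least $\psi(\nu+2\xi)$ to the velocity of $y_2$. Nonvoters contribute at least $\psi(\nu-2\xi)\ge-\psi(\nu+2\xi)$. Since $\nu+2\xi\ge n^{-3}/2$, we obtain $\dot y_2\ge0.075n^{-3}$.

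The claim follows. Thus $\xi$ reaches $1/2$ within time $25n^3$ and stays at least $1/2$. ∎

## C PROOF OF THEOREM 2

Let $M$ be the largest odd integer at most $\min\{n,cd_\sigma\}$, with $c$ from Theorem 3. Enlarging $C$ in (2) makes $M$ larger than any prescribed constant.

Take $\zeta$ uniform on $\{\pm1\}^M$. The machine queries the $M$ coordinates in order and records the answers. It has fewer than $2^{M+1}\le e^{cd_\sigma}$ states, and its terminal states are the vectors $v\in\{\pm1\}^M$. Take $h(v,\zeta)=\operatorname{sign}\langle v,\zeta\rangle$, which has population mean zero.

The functions $F_a$ contribute to the gap only through deviations of the three type frequencies. This contribution and the failure event together cost at most $CL^2/(\mu\sqrt n)$. Theorem 3 therefore gives

$$\mathrm{gen}_T\ge\frac{L^2}\mu\Big(c_*\,\mathbb Eh(v_S,\zeta_1)-\frac C{\sqrt n}\Big).\tag{13}$$

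Condition on the voter set $J$. If $1\notin J$, the conditional expectation of $h(v_S,\zeta_1)$ is zero. If $1\in J$, which has probability at least $2/3$, the products $(v_S)_j\zeta_{1j}$ are independent signs. Their common mean is

$$\frac1{|J|}\mathbb E\Big|\sum_{i\in J}\zeta_{ij}\Big|\ge\frac1{\sqrt{3n}},$$

by Hölder's inequality and the fourth-moment bound for Rademacher sums.

Let $\phi(u)$ be the expected majority of $M$ independent signs of mean $u$. Then $\phi(0)=0$ and

$$\phi'(u)=M\binom{M-1}{(M-1)/2}2^{-(M-1)}(1-u^2)^{(M-1)/2}.$$

This is nonnegative, and it is at least $c\sqrt M$ for $u^2\le1/(3n)$. Hence $\mathbb Eh(v_S,\zeta_1)\ge c\sqrt{M/n}$. For large $M$, this dominates the error term in (13). ∎

## D PROOF OF THEOREM 4

**Contraction.** Put $U(w,z)=s\psi(\nabla f(w,z))$, so that $\|U\|\le L$ on $\mathcal W$. For two points of $\mathcal W$, denote the differences of the points, gradients and values of $U$ by $\Delta w,\Delta g,\Delta U$. Let $Q=\langle\Delta g,\Delta w\rangle$. Strong convexity and cocoercivity give $\mu\|\Delta w\|^2\le Q$ and $\|\Delta g\|^2\le\beta Q$.

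On $[-L,L]$ we have $1\ge s\psi'\ge1-L^2/(2\sigma^2)\ge1-1/(2\sqrt\kappa)$. Hence $\langle\Delta U,\Delta w\rangle\ge Q/2$ and $\|\Delta U\|^2\le\beta Q$. For $\gamma\le1/(2\beta)$,

$$\|\Delta w-\gamma\Delta U\|^2\le(1-\gamma\mu/2)\|\Delta w\|^2.\tag{14}$$

The same bound holds for the empirical average $U_S$.

**Upper bound.** Let $Y_0=0$ and

$$Y_{t+1}=\Pi_{\mathcal W}(Y_t-\gamma U_S(Y_t)-\eta\operatorname{sign}(G_t)).$$

By (14), replacing one example moves $Y_T$ by at most $(2\gamma L/n)/(\gamma\mu/4)=8L/(\mu n)$. Exchanging a training example with a fresh one (Bousquet & Elisseeff, 2002) bounds the generalization error of $Y_T$ by $8L^2/(\mu n)$. Equations (4) and (14) give $\mathbb E\|W_T-Y_T\|^2\le12L\eta\sqrt d/\mu$ for all $T$. Let $\eta\to0$.

**Lower bound.** Take $z$ uniform on $\{\pm1\}$ and $f(w,z)=\frac\mu2\|w\|^2-\frac L2zw_1$ on the ball of radius $L/(2\mu)$. Let $\bar z$ be the sample mean. By the intermediate value theorem, $U_S$ has a zero $xe_1$ in this ball, and

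$$\bar z\,[\psi(L/2+\mu x)+\psi(L/2-\mu x)]=\psi(L/2+\mu x)-\psi(L/2-\mu x).$$

The bracket is at least $\psi(L)\ge0.6L/s$. The right side has the sign of $x$ and size at most $2\mu|x|/s$. Thus $\bar zx\ge0.3L\bar z^2/\mu$. The expected gap at $xe_1$ is therefore $\frac L2\mathbb E[\bar zx]\ge0.15L^2/(\mu n)$.

By (14), $\limsup_T\mathbb E\|W_T-xe_1\|^2\le2\eta sd/\mu$. This tends to zero with $\eta$, which proves the lower bound. ∎

### D.1 Proof of Corollary 1

Strong convexity gives $\operatorname{diam}\mathcal W\le2L/\mu$, so $\mathrm{gen}_T\le4L^2/\mu$. The rates now follow from Theorems 1, 2 and 4.

For the threshold, put $A=\log(ed/n)$ and $\sigma_*=L\sqrt{A/n}=o(L)$. If $\sigma/\sigma_*\to\infty$, then $k_\sigma=un/A$ with $u\to0$. Hence $d_\sigma\le un(2+\log(1/u))=o(n)$, and Theorem 1 gives $\mathcal E_\sigma\to0$.

Otherwise, $\sigma\le C'\sigma_*$ along a subsequence, for some $C'\ge1$. Since $k\log(ed/k)$ increases on $(0,d]$, we have $d_\sigma\ge n/C'^2$ there. Conditions (2) eventually hold, and Theorem 2 bounds $\mathcal E_\sigma$ away from zero. ∎
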